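# Limit law of compositional score-based algorithms for simulation-based inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulation-based inference (SBI) often has to combine many independent observations of one parameter. The `GAUSS` algorithm of Linhart et al. (2026) does so by running a diffusion sampler on a precision-weighted sum of single-observation scores. Its existing error analysis compares the learned sum with the exact sum, and leaves open what the algorithm samples when the individual posteriors are not Gaussian. Since the target becomes Gaussian as the number $n$ of observations grows, one may hope that the approximation becomes harmless. We show that it does not. For regular models with a Gaussian prior, and without assuming log-concavity, we determine the large-$n$ behaviour of the sampler. Even with exact scores, it can have the wrong covariance, contract at the wrong power of $n$, and keep mass on modes that the posterior rules out. In every dimension, `GAUSS` with the reverse SDE is asymptotically correct if and only if the individual posteriors are exactly Gaussian. We also prove that the `JAC` variant is asymptotically correct for strongly log-concave likelihoods. When there are no spurious modes, a change of weights repairs `GAUSS`, with score accuracy measured only by the training error. A Bernoulli example illustrates the results in closed form.

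## 1 Introduction

Score-based SBI learns the scores of noisy versions of the posterior $p(\theta\mid x)$ from simulated pairs $(\theta,x)$, and then samples by reversing the noising process. To condition on $n$ IID observations without retraining, compositional methods combine the $n$ individual scores (Geffner et al., 2023). The `GAUSS` and `JAC` algorithms of Linhart et al. (2026) weight these scores by precision matrices. The combination is exact for Gaussian posteriors, and it is used as an approximation for all other models.

Touron et al. (2025) bound the mean squared error between the `GAUSS` combination and its learned version. They leave three points open. The error of the Gaussian approximation is not quantified, `JAC` is not analysed, and the individual errors are measured under the multi-observation posterior rather than under the training distribution. It is known that composed scores generally bias a reverse SDE (Du et al., 2023; Touron et al., 2026), and Bradley and Nakkiran (2024) compute a related bias for guidance in Gaussian examples. Guarantees beyond Gaussian models have therefore been sought for Langevin samplers (Jiang et al., 2025; Touron et al., 2026). To our knowledge, no earlier result gives the size of the bias of `GAUSS`, or says whether it disappears as $n$ grows.

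We address the three points in the limit $n\to\infty$. The answer depends on two matrices: the Fisher information $H$, and the mean precision $J$ that the algorithm credits to one observation. The posterior has covariance close to $(nH)^{-1}$. In dimension one, the reverse SDE instead produces the variance
$$\frac{1}{n(2H-J)}$$
when $2H>J$, and it loses the $n^{-1/2}$ rate otherwise. Proposition 1 gives the general limit. Propositions 2 and 3 show that this limit is wrong for every regular non-Gaussian model. Proposition 4 gives two samplers for which it is right.

## 2 Background on compositional sampling with `GAUSS` and `JAC`

The prior is $\lambda=\mathcal N(\mu_\lambda,\Sigma_\lambda)$ on $\mathbb R^d$, the observations lie in a Euclidean space, and the likelihood $p(x\mid\theta)$ is positive. Let $\mu_x$ and $\Sigma_x$ be the mean and covariance of $p(\cdot\mid x)$, and let $\pi_n=p(\cdot\mid x_{1:n})$. We index the noise by its variance $t\in[0,T]$:
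$$p_t(\cdot\mid x)=p(\cdot\mid x)*\mathcal N(0,tI),\qquad s(y,x,t)=\nabla_y\log p_t(y\mid x).$$
The variance-preserving process reduces to this one by dividing the state by $\sqrt\alpha$ and setting $t=(1-\alpha)/\alpha$.

Both algorithms give the $j$-th backward kernel a precision $P_j+I/t$. The diffused prior satisfies $(I+t\Sigma_\lambda^{-1})\nabla\log\lambda_t=\nabla\log\lambda$, so their compositional score is
$$s_n(y,t)=(I+tQ_n)^{-1}\Big(\sum_{j=1}^n(I+tP_j)\,s(y,x_j,t)-(n-1)\nabla\log\lambda(y)\Big),\tag{1}$$
where $Q_n=\sum_jP_j-(n-1)\Sigma_\lambda^{-1}$. `GAUSS` takes $P_j=\Sigma_{x_j}^{-1}$. `JAC` takes $P_j=-\nabla s\,(I+t\nabla s)^{-1}$, evaluated at $(y,x_j,t)$.

We study the continuous-time DDIM sampler (Song et al., 2021) with noise parameter $\eta\ge0$:
$$Y_t=Y_T+c\int_t^Ts_n(Y_u,u)\,du+\eta(B_T-B_t),\qquad c=\frac{1+\eta^2}{2}.\tag{2}$$
Here $B$ is a Brownian motion with $B_0=0$. The starting point $Y_T$ is independent of $B$ and has a fixed, bounded, positive density. The value $\eta=1$ gives the reverse SDE and $\eta=0$ gives the probability-flow ODE. We write $q_n$ for the law of $Y_0$ given the data, $\mathrm{TV}$ for total variation, and $\|\cdot\|$ for Euclidean and operator norms.

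## 3 Contributions

The observations are drawn from $p(\cdot\mid\theta^*)$, and $\mathbb E_*$ denotes expectation under this law. We use three assumptions.

**(A1) Smoothness.** The map $\theta\mapsto\log p(\theta\mid x)$ is $C^3$. There is a function $L(x)\ge1$, with finite moments of all orders under the marginal law of $x$, that bounds $\|\nabla s(y,x,t)\|$, $\|\nabla^3\log p(y\mid x)\|$ and $\mathbb E[\|\theta\|^2\mid x]$ for all $y$ and all $t\in[0,T]$. We only consider values $\theta^*$ for which $L$ also has all moments under $\mathbb E_*$, which is the case for almost every $\theta^*$.

**(A2) Nondegeneracy.** The function $K(\theta)=\mathrm{KL}\big(p(\cdot\mid\theta^*)\,\|\,p(\cdot\mid\theta)\big)$ tends to infinity with $\|\theta\|$. Its Hessian $H_a=\nabla^2K(a)$ is invertible at each critical point $a$. We write $H=H_{\theta^*}$ for the Fisher information.

**(A3) Weights.** One of the following holds.

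- *Fixed weights:* $P_j=P(x_j)+\Delta_n$, where the matrices are symmetric, $\|P\|\le L$, $\Delta_n\to0$, and $J:=\mathbb E_*P(x)-\Sigma_\lambda^{-1}\succ0$.
- *`JAC` weights:* $-\nabla_\theta^2\log p(x\mid\theta)\succeq S(x)\succeq0$ for all $\theta$, with $\mathbb E_*S(x)\succ0$. In this case we set $J=H$.

`GAUSS` uses fixed weights. If its matrix $J$ had a negative eigenvalue, $I+tQ_n$ would be singular at some time for large $n$, and (1) would be undefined. All three assumptions hold for `GAUSS` when the likelihood is smooth and log-concave and $H\succ0$ (Appendix A.2).

For positive definite $H$ and $J$, define
$$V_\eta(H,J)=\eta^2\int_0^\infty\Psi_\tau\Psi_\tau^\top d\tau,\qquad \Psi_\tau'=-c\,\Psi_\tau(I+\tau J)^{-1}H,\quad\Psi_0=I.\tag{3}$$
For $\eta>0$, the integral is finite exactly when $(1+\eta^2)H\succ J$ (Lemma 5). Our first result describes the sampler with exact scores (proof in Appendix A.3).

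**Proposition 1 (Limit law).** *Assume (A1)–(A3). The following holds for almost every sequence of observations.*

*(i) The law $q_n$ converges weakly to $\sum_aw_a\delta_a$. The sum runs over all local minima of $K$, and every $w_a$ is positive.*

*Fix a local minimum $a$ and a small ball $U$ around it. Let $a_n$ be the mode of $\pi_n$ in $U$, and let $q_n^a,\pi_n^a$ be the two laws conditioned on $U$. Let $\kappa$ be the smallest eigenvalue of $J^{-1}H_a$.*

*(ii) If $\eta>0$ and $c\kappa>1/2$, then*
$$\mathrm{TV}\Big(q_n^a,\ \mathcal N\big(a_n,\,V_\eta(H_a,J)/n\big)\Big)\to0.$$

*(iii) If $\eta>0$ and $c\kappa\le1/2$, or if $\eta=0$ and $J\ne H_a$, then $\mathrm{TV}(q_n^a,\pi_n^a)\to1$.*

*(iv) With fixed weights, two independent draws from $q_n^a$ are at distance $n^{-\gamma+o_P(1)}$, where*
$$\gamma=\min(c\kappa,1/2)\ \text{ if }\eta>0,\qquad\gamma=\kappa/2\ \text{ if }\eta=0.$$

For comparison, $\pi_n^a$ is asymptotically $\mathcal N(a_n,H_a^{-1}/n)$, and a minimum with $K(a)>0$ has exponentially small posterior mass. The threshold $1/2$ is analogous to the classical gain threshold in stochastic approximation (Chung, 1954; Sacks, 1958).

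We next compare (3) with the correct covariance. The main difficulty is to exclude cancellations when $H$ and $J$ do not commute (proof in Appendix A.4).

**Proposition 2 (Covariance error).** *Let $H,J\succ0$ and $\eta>0$ satisfy $(1+\eta^2)H\succ J$.*

*(i) If $H$ and $J$ commute, then $V_\eta=\eta^2\big((1+\eta^2)H-J\big)^{-1}$. In particular, $V_\eta(H,H)=H^{-1}$.*

*(ii) For $\eta=1$, whether or not the matrices commute,*
$$\|HV_1H-H\|\ge\min\Big(\frac{\|H-J\|}{2},\frac{\lambda_{\min}(H)}{5}\Big).$$

*(iii) If $J\ne H$, the values of $\eta$ at which $V_\eta=H^{-1}$ are isolated.*

For `GAUSS`, the prior average of $H-J$ measures how far the individual posteriors are from Gaussian. This leads to our main conclusion (proof in Appendix A.5). From here on, $\mathbb E$ averages over $\theta^*\sim\lambda$ and over the data, and an undefined sampler counts as having $\mathrm{TV}=1$.

**Proposition 3 (Gaussianity is necessary).** *Suppose that (A1)–(A3) hold for `GAUSS` at almost every $\theta^*$, and run it with exact scores and exact covariances. Then*
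$$\mathbb E\operatorname{tr}(H-J)=\mathbb E\big\|\nabla\log p(\theta^*\mid x)+\Sigma_x^{-1}(\theta^*-\mu_x)\big\|^2.\tag{4}$$
*For $\eta=1$,*
$$\mathbb E\,\mathrm{TV}(q_n,\pi_n)\to0\iff p(\cdot\mid x)\text{ is Gaussian for almost every }x.$$
*If the posteriors are not almost all Gaussian, then $\liminf_n\mathbb E\,\mathrm{TV}(q_n,\pi_n)>0$ for $\eta=0$, for $\eta=1$, and for all other $\eta$ outside a countable set.*

The bound of Touron et al. (2025) equals zero in this setting, so the error above lies entirely outside their analysis.

The same results tell us to choose weights with $J=H$. Let $\hat s$ be a learned score, which may depend on $n$ but not on the observed data. We assume that it is continuous in $(y,t)$, and locally Lipschitz with at most linear growth in $y$, uniformly in $t$. Its training error is
$$\epsilon_n^2=\sup_{t\le T}\ \mathbb E_{x\sim p(x),\,y\sim p_t(\cdot\mid x)}\|\hat s(y,x,t)-s(y,x,t)\|^2.$$
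The *Fisher-weighted sampler* uses $\hat s$ in (1) and proceeds as follows.

1. Run (2) with $P_j=\Sigma_\lambda^{-1}+I$ down to time $t_n=(\log n)^{-1/3}$, and call the result $\tilde y$.
2. Set $\hat H=\frac1n\sum_jg_jg_j^\top$, where $g_j=\hat s(\tilde y,x_j,t_n)-\nabla\log\lambda(\tilde y)$.
3. Run (2) afresh with $P_j=\Sigma_\lambda^{-1}+\hat H$. Let $\hat q_n$ be the law of the output given the data and $\hat H$.

Step 2 is the outer-product estimate of Berndt et al. (1974). The sampler needs no Jacobians and no per-observation covariance estimates, and its matrix $Q_n$ is always positive definite. The next result is proved in Appendix A.6.

**Proposition 4 (Asymptotically correct samplers).** *Let $\eta>0$.*

*(i) Under (A1)–(A3), `JAC` with exact scores satisfies $\mathrm{TV}(q_n,\pi_n)\to0$ almost surely.*

*(ii) Suppose that, for almost every $\theta^*$, (A1) and (A2) hold and $\theta^*$ is the only local minimum of $K$. If $n\epsilon_n^2\to0$, then the Fisher-weighted sampler satisfies $\mathbb E\,\mathrm{TV}(\hat q_n,\pi_n)\to0$.*

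**Remark.** For this sampler, $n\epsilon_n^2\to0$ cannot be weakened to $n\epsilon_n^2=O(1)$. In the scalar Gaussian location model, take $\hat s(y,x,t)=s(y,x+n^{-1/2},t)$. By contiguity, the sampler then approximates the posterior of the shifted data, which stays at positive distance from $\pi_n$. Jiang et al. (2025) reduce this kind of bias for Langevin samplers by recentring the scores with further simulations.

**Closed-form illustration.** Let $\theta\sim\mathcal N(0,1)$, and let $x$ be a coin flip with success probability $\Phi(\theta)$, where $\Phi$ is the standard normal distribution function. For `GAUSS` (Appendix A.2),
$$J=\frac1{\pi-1},\qquad H=\frac{\Phi'(\theta^*)^2}{\Phi(\theta^*)\Phi(-\theta^*)}.$$
The table evaluates the formulas of Propositions 1 and 2. A correct sampler would have variance ratio $1$ and exponent $\gamma=0.5$.

| $\theta^*$ | $\kappa=H/J$ | Variance ratio $HV_1$ | $\gamma$, reverse SDE | $\gamma$, ODE |
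|---|---|---|---|---|
| 0 | 1.36 | 0.79 | 0.50 | 0.68 |
| 1 | 0.94 | 1.07 | 0.50 | 0.47 |
| 1.5 | 0.58 | 3.78 | 0.50 | 0.29 |
| 2 | 0.28 | $\infty$ | 0.28 | 0.14 |

With the reverse SDE, the total variation error tends to one when $|\theta^*|$ exceeds about $1.61$, a region of prior mass about $11\%$. With the ODE, it tends to one for almost every $\theta^*$. No other function $P(x)$ repairs this example. Indeed, $J$ would still be affine in $\Phi(\theta^*)$, and could equal $H$ only at isolated points.

**Conclusion and perspectives.** The Gaussian approximation in `GAUSS` causes an error that neither more training nor more observations remove. With a stochastic sampler, matching the weights to the Fisher information removes the error near the true parameter. It does not remove the mass on spurious modes, which persists for every choice of fixed weights satisfying (A3). Our results concern fixed dimension, continuous time and a Gaussian prior. Finite-sample rates, discretization errors and models with singular Fisher information remain to be studied.

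## A Technical appendices

Constants $C$ may change from line to line. They may depend on the model, $\theta^*$, $\eta$, $T$ and the data sequence, but not on $n$.

### A.1 Standard tools

We use the following known results.

- *Uniform law of large numbers.* If $f(z,x)$ is continuous in $z$ on a compact set and has an integrable envelope, its empirical means converge uniformly, almost surely (van der Vaart, 1998, Example 19.8).
- *Doob's theorem.* In an identifiable model with Euclidean parameters and observations, the posterior is consistent at prior-almost every parameter (van der Vaart, 1998, Theorem 10.10).
- *Brascamp–Lieb inequality.* A density $e^{-G}$ with $\nabla^2G\succ0$ has covariance at most $\mathbb E[(\nabla^2G)^{-1}]$ (Brascamp and Lieb, 1976).

If a density $f$ has mean $\mu$, covariance $\Sigma$ and a Lipschitz score, integration by parts gives the Cramér–Rao identity
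$$\mathbb E_f[-\nabla^2\log f]-\Sigma^{-1}=\mathbb E_f[\xi\xi^\top]\succeq0,\qquad\xi=\nabla\log f(\theta)+\Sigma^{-1}(\theta-\mu).\tag{5}$$
In particular, (A1) implies $\|\Sigma_x^{-1}\|\le L(x)$.

For $\eta>0$ we need two consequences of Girsanov's theorem, which is used for score errors by Chen et al. (2023), among others. First, let $Y$ and $\hat Y$ solve well-posed equations of the form (2), with drifts $b$ and $\hat b$ and the same initial law. For every $\delta>0$, their path laws satisfy
$$\mathrm{TV}\le\mathbb P\Big(\int\|b-\hat b\|^2(Y_t,t)\,dt\ge\delta\Big)+C\sqrt\delta.\tag{6}$$
To see this, stop when the integral reaches $\delta$. The stopped laws have relative entropy at most $c^2\delta/(2\eta^2)$, and Pinsker's inequality applies.

Second, suppose that the drift is Lipschitz, and that on an event $\mathcal G$ its norm along $Y$ is at most $b_0$ on $[t,t']$. Let $\tilde Y_u=Y_{t'}+\eta(B_{t'}-B_u)$. For every nonnegative functional $f$ of the path on $[t,t']$,
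$$\mathbb E\big[1_{\mathcal G}\sqrt{f(Y)}\big]\le e^{Cb_0^2(t'-t)}\sqrt{\mathbb Ef(\tilde Y)}.\tag{7}$$
Indeed, truncating the drift at norm $b_0$ leaves the paths in $\mathcal G$ unchanged. The density of the truncated process with respect to $\tilde Y$ has second moment at most $e^{c^2b_0^2(t'-t)/\eta^2}$, and Cauchy–Schwarz gives (7).

### A.2 Log-concave models and the Bernoulli test case

Let $\ell=\log p(x\mid\theta)$ be concave and $C^3$ in $\theta$. Suppose that its second and third derivatives are bounded by a function of $x$ with all moments, and that $H\succ0$. We check the assumptions for `GAUSS`.

Convolution preserves log-concavity, so $\nabla s\preceq0$, and identity (8) below bounds $\nabla s$ from below. By Jensen's inequality, $\mathbb E[\|\theta\|^2\mid x]$ has all moments. This gives (A1). The function $K$ is convex with a nondegenerate minimum, which gives (A2).

For (A3), Brascamp–Lieb gives
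$$\Sigma_x\preceq\mathbb E[(\Sigma_\lambda^{-1}-\nabla^2\ell)^{-1}\mid x]\preceq\Sigma_\lambda,$$
so $J\succeq0$. Suppose that $v^\top Jv=0$. Then $\Sigma_x^{-1}v=\Sigma_\lambda^{-1}v$ for almost every $x$, so both inequalities are equalities on the vector $\Sigma_\lambda^{-1}v$. This forces $\nabla^2\ell\,v=0$ for almost every $\theta$, and hence for every $\theta$ by continuity. Therefore $Hv=0$ and $v=0$.

In the Bernoulli example, $\log\Phi$ is concave with bounded second and third derivatives. The two posteriors have densities $2\Phi'(\theta)\Phi(\pm\theta)$, with means $\pm\pi^{-1/2}$ and second moment $1$. Hence $J=(1-1/\pi)^{-1}-1=1/(\pi-1)$. The function $H$ is analytic, positive, and tends to zero at both ends of the line, so it is not affine in $\Phi$.

### A.3 Proof of Proposition 1

The proof has three stages. At noise levels of order one, the sampler converges to a limiting process that selects a local minimum. It then contracts towards this minimum at a polynomial rate. At noise levels of order $1/n$, it follows a linear equation, which determines the final covariance.

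#### A.3.1 Intermediate results

Set $\sigma=\sigma_t=t+1/n$, $J_n=Q_n/n$ and $K_n=-n^{-1}\log\pi_n$. Let $F_n$ be $1/n$ times the large bracket in (1). Then
$$s_n=(I/n+tJ_n)^{-1}F_n,\qquad F_n(\cdot,0)=-\nabla K_n.$$
We include the value $n=\infty$ by setting $1/n=0$, $K_\infty=K$, $J_\infty=\mathbb E_*P-\Sigma_\lambda^{-1}$ and $F_\infty=\mathbb E_*[(I+tP)s]-\nabla\log\lambda$. For `JAC`, the matrix $J_n$ depends on $(y,t)$. In that case $K$ is strongly convex, its only critical point is $\theta^*$, and $J_\infty(\theta^*,0)=H=J$.

**Lemma 1.** *For almost every data sequence, $F_n$, $J_n$ and $\nabla^2K_n$ converge locally uniformly on $\mathbb R^d\times[0,T]$ to the continuous functions $F_\infty$, $J_\infty$ and $\nabla^2K$. For all large $n\le\infty$,*
$$C^{-1}I\preceq J_n\preceq CI,\qquad\|\nabla^2K_n\|\le C,\qquad\|F_n+\nabla K_n\|\le Ct(1+\|y\|).$$
*The drift $s_n$ is locally Lipschitz in $y$, uniformly for $t$ bounded away from zero. With fixed weights, we also have*
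$$\|\nabla F_n\|\le C,\qquad\|\nabla F_n+\nabla^2K_n\|\le C\sqrt t\,(1+\|y\|).$$

*Proof.* Fix $x$ and write $s_t=s(\cdot,x,t)$. This function is $L$-Lipschitz and has mean zero under $p_t(\cdot\mid x)$, so $\|s_t(y)\|\le CL^2(1+\|y\|)$.

By Tweedie's formulas, the backward kernel, which is the law of $\theta$ given $x$ and its noisy version $y$, has mean $m=y+ts_t(y)$ and covariance $t(I+t\nabla s_t(y))\preceq CLtI$. Differentiating the convolution gives
$$s_t(y)=\mathbb E[s_0(\theta)],\qquad\nabla s_t(y)=\mathbb E[\nabla s_0(\theta)]+\operatorname{Cov}(s_0(\theta)),\tag{8}$$
where the moments are taken under this kernel. A second-order expansion of $s_0$ at $m$ gives $\|s_t(y)-s_0(m)\|\le CL^2t$. Using the Lipschitz bounds on $s_0$ and $\nabla s_0$, we obtain
$$\|s_t(y)-s_0(y)\|\le CL^3t(1+\|y\|),\qquad\|\nabla s_t(y)-\nabla s_0(y)\|\le CL^3\sqrt t\,(1+\|y\|).$$
In particular, $s$ and $\nabla s$ are continuous up to $t=0$.

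For `JAC`, $P+I/t$ is the inverse covariance of the backward kernel. Brascamp–Lieb and (5) give $\Sigma_\lambda^{-1}+S(x)\preceq P\preceq LI$. The derivative of the covariance in $y$ is $1/t$ times the third central moment. That moment is $O(t^{3/2})$, because the kernel is $1/t$-strongly log-concave. Hence $\|\nabla P\|\le C(L+1/t)^2$.

All these bounds are polynomial in $L$. Averaging them and applying the uniform law of large numbers proves the lemma. ∎

We fix such a data sequence from now on. Lemma 1 gives $\|s_n\|\le C(1+\|y\|)/\sigma$. Equation (2) can be solved path by path, because $Z=Y+\eta B$ satisfies the ordinary differential equation $dZ/dt=-c\,s_n(Z-\eta B_t,t)$.

Let $a$ be a critical point of $K$. By (A2) and Lemma 1, $K_n$ has a critical point $a_n\to a$, and we set $a_\infty=a$. Put $A=cJ^{-1}H_a$ and $|v|^2=v^\top Jv$. The matrix $A$ is self-adjoint for this norm. Its smallest eigenvalue is $\alpha=c\kappa$.

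We have $\sigma(I/n+tJ_n)^{-1}=J_n^{-1}+O(1/(n\sigma))$. Therefore, for every $\varepsilon>0$ there are $r,t_0>0$ such that, for large $n\le\infty$, $\|y-a\|\le r$ and $t\le t_0$,
$$c\sigma s_n(y,t)=-(A+\Xi)(y-a_n)+O(t),\qquad|\Xi|\le\varepsilon+\frac C{n\sigma}.\tag{9}$$
With fixed weights we also have
$$c\sigma\nabla s_n(y,t)=-(A+\Xi'),\qquad|\Xi'|\le\varepsilon+\frac C{n\sigma}.\tag{10}$$
The terms $C/(n\sigma)$ contribute only constant factors to Grönwall estimates, since $\int_0^Tdt/(n\sigma^2)\le1$.

**Lemma 2 (Contraction).** *Let $a$ be a local minimum and let $0<\beta<\alpha$. There are $r,t_0,C$ such that, for large $n\le\infty$, a solution that stays within $r$ of $a$ on $[t,t_1]\subset[0,t_0]$ satisfies*
$$\|Z_t-a_n\|\le C\Big(\frac{\sigma_t}{\sigma_{t_1}}\Big)^\beta\|Z_{t_1}-a_n\|+C\int_t^{t_1}\Big(\frac{\sigma_t}{\sigma_u}\Big)^\beta(\eta\|B_u\|+u)\frac{du}{\sigma_u}.\tag{11}$$
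*Moreover, for every $r>0$ there is $r'>0$ with the following property. If $t_1$, $\|Y_{t_1}-a\|$ and $\sup_{u\le t_1}\|B_u\|$ are at most $r'$, and $n$ is large, then $Y$ stays within $r$ of $a$ on $(0,t_1]$.*

*Proof.* Let $w=Z-a_n$ and use (9) with $\varepsilon=\alpha-\beta$. For almost every $t$,
$$\sigma\frac{d|w|}{dt}\ge\Big(\beta-\frac C{n\sigma}\Big)|w|-C(\eta\|B_t\|+t).$$
Integrating gives (11). For the second claim, we may assume that $r$ is small enough for (11) to apply. Until the path first leaves the ball, (11) gives $\|Y_t-a\|\le C(r'+\|a_n-a\|)$. This is below $r$ for small $r'$ and large $n$, so the path never leaves. ∎

**Lemma 3 (Separation).** *Take fixed weights, any critical point $a$, and $\delta>0$. There are $r,t_0,C$ such that the following holds for large $n\le\infty$. If two solutions driven by the same $B$ stay within $r$ of $a$ on $[t,t_1]\subset[0,t_0]$, their difference $D$ satisfies*
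$$\|D_t\|\le C(\sigma_t/\sigma_{t_1})^{\alpha-\delta}\|D_{t_1}\|.$$
*If in addition $AD_{t_1}=\alpha D_{t_1}$, then*
$$\|D_t\|\ge C^{-1}(\sigma_t/\sigma_{t_1})^{\alpha+\delta}\|D_{t_1}\|.$$

*Proof.* In the variable $u=-\log\sigma$, (10) gives $D'=-(A+\Xi')D$, where $\Xi'$ is averaged over the segment joining the two solutions. The upper bound follows from Grönwall's inequality.

For the lower bound, write $D=D^1+D^2$, with $D^1$ in the $\alpha$-eigenspace of $A$ and $D^2$ in its $J$-orthogonal complement. First consider the range where $C/(n\sigma)\le\varepsilon$, so that $|\Xi'|\le2\varepsilon$. Let $g$ be the gap between $\alpha$ and the next eigenvalue; if there is none, then $D^2=0$. When $|D^1|=|D^2|$,
$$\tfrac12\big(|D^1|^2-|D^2|^2\big)'\ge(g-4\varepsilon)|D^1|^2.$$
For small $\varepsilon$, the cone $|D^2|\le|D^1|$ is therefore invariant. Inside it, $(\log|D^1|)'\ge-\alpha-4\varepsilon\ge-\alpha-\delta$. The remaining range of $u$ has bounded length and bounded coefficients, so it costs only a constant factor. ∎

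Let $Y^n$ denote the solution with drift $s_n$, using the same $(Y_T,B)$ for all $n\le\infty$. With fixed weights, and given $B$, the map $Y_T\mapsto Y^n_{t_1}$ is a bi-Lipschitz bijection of $\mathbb R^d$, with constants independent of $n$ and $B$. Hence
$$\text{given }B,\ Y^n_{t_1}\text{ has full support and a density bounded by }C_{t_1}.\tag{12}$$

The next lemma is in the spirit of convergence and saddle-avoidance results for stochastic approximation (Pemantle, 1990).

**Lemma 4 (Limiting process).** *Almost surely, $Y_t^\infty$ converges as $t\to0$ to a local minimum of $K$. For each local minimum $a$, the event $\Omega_a$ that the limit is $a$ has positive probability.*

*Proof.* Use the variable $u=\log(T/t)$. Almost surely $\|B_t\|\le Ct^{1/3}$, where $C$ may now depend on the path. By Lemma 1,
$$Z'=-cJ_\infty^{-1}\nabla K(Z)+g(u),\qquad\|g(u)\|\le Ce^{-u/3}(1+\|Z\|).$$
Put $m(u)=\int_0^u\|g\|^2$. Differentiating $K(Z)$ and using Young's inequality gives
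$$K(Z(u))+\int_0^u\|\nabla K(Z)\|^2\le C(1+m(u)).$$
By Cauchy–Schwarz, $\|Z(u)\|^2\le C(1+u)(1+m(u))$. Thus $m'\le Ce^{-2u/3}(1+u)(1+m)$, and $m$ is bounded.

It follows that $K(Z)$ is bounded, and by (A2) so are $Z$ and $Z'$. The function $\nabla K(Z(u))$ is Lipschitz and square integrable, so it tends to zero. The set of limit points of $Z$ is connected and consists of isolated critical points. Hence $Z$ converges to one of them, and so does $Y$. For `JAC` there is only one critical point, and the proof is complete.

Take fixed weights, and let $a$ be a critical point with $\alpha<0$. Apply Lemma 3 with $\delta<-\alpha$. Given $B$, consider the values at time $t_1$ whose solutions stay within $r$ of $a$ on all of $(0,t_1]$. This set meets each line parallel to a fixed $\alpha$-eigenvector at most once, so it has Lebesgue measure zero. By (12) and a union over rational $t_1$, convergence to $a$ has probability zero.

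Finally, let $a$ be a local minimum. By (12), the trapping conditions of Lemma 2 hold with positive probability. If the ball contains no other critical point, they force convergence to $a$. ∎

**Lemma 5.** *Let $\Psi$ be defined by (3), and let $\alpha$ be the smallest eigenvalue of $A=cJ^{-1}H$. Then*
$$C^{-1}(1+\tau)^{-\alpha}\le\|\Psi_\tau\|\le C(1+\tau)^{-\alpha}.$$

*Proof.* The matrix $G_\tau=(1+\tau)^\alpha\Psi_\tau$ satisfies
$$G'=-G\Big(\frac{A-\alpha I}{1+\tau}+\Xi_\tau\Big),\qquad|\Xi_\tau|\le\frac C{(1+\tau)^2}.$$
Since $A-\alpha I$ is nonnegative for the $J$-inner product, $|G_{\tau_0}^{-1}G_\tau|\le\exp\int_{\tau_0}^\infty|\Xi|$ for $\tau\ge\tau_0$. This proves the upper bound. If $Av=\alpha v$, then $(Gv)'=-G\Xi v$. For large $\tau_0$ we get $|G_{\tau_0}^{-1}G_\tau v-v|\le|v|/2$ for all $\tau\ge\tau_0$, which proves the lower bound. ∎

#### A.3.2 Proof of Proposition 1

**Part (i).** By Lemma 1 and Grönwall's inequality, $Y^n\to Y^\infty$ uniformly on each interval $[t_1,T]$, almost surely. Together with Lemmas 2 and 4, this gives the following trapping property.

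> **(T)** Let $a$ be a local minimum and let $r,\varepsilon>0$. For every sufficiently small $t_1$ and all large $n$, the path $Y^n$ stays within $r$ of $a$ on $[0,t_1]$, on all of $\Omega_a$ except an event of probability at most $\varepsilon$.

Part (i) follows, with $w_a=\mathbb P(\Omega_a)$.

Choose $U$ so that $\nabla^2K\succ0$ on its closure. By (T), for fixed $N$, the events $\{Y_0^n\in U\}$ and $\{Y^n_{N/n}\in U\}$ differ from $\Omega_a$ by events of vanishing probability. The functions $K_n$ are uniformly strongly convex on $U$. Taylor expansion and dominated convergence therefore give
$$\mathrm{TV}\big(\pi_n^a,\mathcal N(a_n,H_a^{-1}/n)\big)\to0,\qquad\sup\pi_n^a\le Cn^{d/2}.\tag{13}$$

**The last stage, for $\eta>0$.** Set $h_\tau=\sqrt n\,(Y^n_{\tau/n}-a_n)$ and $W_\tau=\sqrt n\,B_{\tau/n}$. On $[0,N]$, the process $h$ solves (2) with Brownian motion $W$ and drift
$$b_n(h,\tau)=(I+\tau J_n)^{-1}\sqrt n\,F_n(a_n+h/\sqrt n,\tau/n).$$
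By Lemma 1, $\|b_n\|\le C_N(1+\|h\|)$, and $b_n\to-(I+\tau J)^{-1}H_ah$ locally uniformly. Let $\Psi$ be given by (3) with $H_a$ in place of $H$. The limiting linear equation has the solution $h_0=\Psi_Nh_N+\eta\int_0^N\Psi_\tau dW_\tau$. By (6), uniformly for $h$ in compact sets,
$$\mathrm{TV}\big(\mathrm{Law}(h_0\mid h_N=h),\ \mathcal N(\Psi_Nh,V^N)\big)\to0,\qquad V^N=\eta^2\int_0^N\Psi_\tau\Psi_\tau^\top d\tau.\tag{14}$$

**Part (ii).** Let $\rho_t=\sigma_t^{1/2}(1+\log(n\sigma_t))^{1/4}$. By the law of the iterated logarithm for $W$, we have $\|B_t\|\le\omega\rho_t$ for all $t$, where $\omega$ is finite and its law does not depend on $n$. For $u\ge t$,
$$\rho_u\le\rho_t\,(\sigma_u/\sigma_t)^{1/2}\big(1+\log(\sigma_u/\sigma_t)\big)^{1/4}.$$
Also $u\le C\rho_u$ on $[0,T]$. Apply (11) with $\beta\in(1/2,\alpha)$ and use (T). On $[t_1,T]$, use the convergence of $Y^n$. For every $\varepsilon>0$ we obtain a constant $R$ such that, for large $n$,
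$$\|Y_t^n-a_n\|\le R\rho_t\quad\text{for all }t\in[0,T]\tag{15}$$
on $\Omega_a$, outside an event of probability $\varepsilon$.

Under (15), Lemma 5 gives
$$\|\Psi_Nh_N\|\le CR(1+N)^{1/2-\alpha}(1+\log(1+N))^{1/4},$$
which tends to zero as $N\to\infty$. Also $V^N\to V_\eta(H_a,J)\succ0$. Condition on $\{Y^n_{N/n}\in U\}$ and apply (14). Letting $n\to\infty$, then $N\to\infty$, then $\varepsilon\to0$ proves (ii).

**Part (iii), for $\eta>0$.** The linear growth of $b_n$ and Grönwall's inequality give
$$\|h_N\|\le C_N\big(1+\|h_0\|+\sup_{\tau\le N}\|W_\tau\|\big).$$
On the event $\{\|h_0\|\le R\}$, the value $h_N$ thus lies in a fixed compact set, up to an event of arbitrarily small probability. Apply (14) and project onto the top eigenvector of $V^N$ to get
$$\limsup_n\mathbb P(\|h_0\|\le R)\le\frac{2R}{\sqrt{2\pi\|V^N\|}}.$$
When $\alpha\le1/2$, Lemma 5 gives $\|V^N\|\to\infty$. So, for every $R$, the ball of radius $R/\sqrt n$ around $a_n$ has vanishing $q_n^a$-mass. By (13), $\mathrm{TV}(q_n^a,\pi_n^a)\to1$.

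**Part (iv).** If $\eta>0$ and $\alpha>1/2$, the claim follows from (ii). In the other cases $\gamma=\alpha$, and by (T) it is enough to consider trapped paths.

For the upper bound when $\eta=0$, Lemma 3 shows that two trapped paths end within $Cn^{-\alpha+\delta}$ of each other. When $\eta>0$ and $\alpha\le1/2$, (11) gives
$$\|Y_0^n-a_n\|\le C(1+\omega)n^{-\beta}(\log n)^{1/4}\quad\text{for every }\beta<\alpha.$$

For the lower bound, fix $B$ and a point $z$. Consider the values at time $t_1$ whose paths are trapped and end within $n^{-\alpha-2\delta}$ of $z$. By Lemma 3, this bounded set meets each line parallel to a fixed $\alpha$-eigenvector in a set of diameter at most $Cn^{-\delta}$. Its volume is thus at most $Cn^{-\delta}$. By (12) and (T),
$$\sup_zq_n^a\big(\{y:\|y-z\|\le n^{-\alpha-2\delta}\}\big)\to0.\tag{16}$$
Since $\delta$ is arbitrary, (iv) follows.

**Part (iii), for $\eta=0$.** Here $J\ne H_a$, so the weights are fixed. If $\kappa<1$, then $\alpha<1/2$, and the claim follows from (16) and (13).

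If $\kappa\ge1$, then $\operatorname{tr}A>d/2$, because $J^{-1}H_a$ is diagonalizable and is not the identity. By Liouville's formula and (10), the flow from $t_1$ to $0$ has Jacobian determinant at most $Cn^{-\operatorname{tr}A+d\varepsilon}$ along trapped paths. For small $\varepsilon$, their endpoints fill a set of volume $o(n^{-d/2})$. This set has vanishing $\pi_n^a$-mass by (13), and its $q_n^a$-mass is arbitrarily close to one by (T). ∎

### A.4 Proof of Proposition 2

Write $E=H-J$ and $M_\tau=I+\tau J$.

**Part (i).** In a common eigenbasis, $\Psi_\tau$ is diagonal with entries $(1+\tau J_i)^{-cH_i/J_i}$. The square of this entry has integral $1/(2cH_i-J_i)$.

**Part (ii).** Here $c=1$. For a unit vector $z_0$, let $z(\tau)=H^{-1}\Psi_\tau^\top Hz_0$. Then
$$M_\tau z'+Hz=0,\qquad z_0^\top HV_1Hz_0=\int_0^\infty\|Hz\|^2d\tau.$$
By Lemma 5, $\tau\|z\|^2\to0$. Take the inner product of the differential equation with $z$, and then with $Jz$. Both $M_\tau$ and $JM_\tau$ are symmetric, so integration by parts gives
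$$\int_0^\infty z^\top(2H-J)z\,d\tau=1,\qquad\int_0^\infty\big(2\langle Hz,Jz\rangle-\|Jz\|^2\big)d\tau=z_0^\top Jz_0.\tag{17}$$
The second integrand equals $\|Hz\|^2-\|Ez\|^2$. We obtain the identity
$$z_0^\top Ez_0=\int_0^\infty\|Ez\|^2d\tau-z_0^\top(HV_1H-H)z_0.\tag{18}$$

Let $\delta=\|HV_1H-H\|$, and suppose that $\delta<\lambda_{\min}(H)/5$. We must show that $\|E\|\le2\delta$. By (18), $E\succeq-\delta I$. Let $\mu$ be the largest eigenvalue of $E$. We may assume that $\mu>\delta$.

From $(\mu I-E)(E+\delta I)\succeq0$ we get $E^2\preceq(\mu-\delta)E+\mu\delta I$. Since $2H-J=2E+J=H+E$, the first identity in (17) gives
$$\int_0^\infty z^\top Ez\,d\tau\le\frac12,\qquad\delta\int_0^\infty\|z\|^2d\tau\le\frac{\delta}{\lambda_{\min}(H)-\delta}\le\frac14.$$
Now apply (18) with $z_0$ a top eigenvector of $E$:
$$\mu\le\delta+\frac{\mu-\delta}2+\frac\mu4.$$
Hence $\mu\le2\delta$.

**Part (iii).** Let $\kappa$ be the smallest eigenvalue of $J^{-1}H$. The matrix $\Psi_\tau$ is an entire function of $c$. The proof of Lemma 5 gives $\|\Psi_\tau\|\le C(1+\tau)^{-\kappa\operatorname{Re}c}$, locally uniformly for $\operatorname{Re}c>0$. So $V=(2c-1)\int_0^\infty\Psi_\tau\Psi_\tau^\top d\tau$ is analytic on the half-plane $\operatorname{Re}c>1/(2\kappa)$. It suffices to show that $V\ne H^{-1}$ for large real $c$.

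Integrating the derivative of $\Psi_\tau(H^{-1}+\tau I)\Psi_\tau^\top$ gives
$$V-H^{-1}=-c\int_0^\infty\tau\,\Psi_\tau\big(M_\tau^{-1}E+EM_\tau^{-1}\big)\Psi_\tau^\top d\tau.$$
As $c\to\infty$, we have $\Psi_{u/c}\to e^{-uH}$. Also
$$(\Psi H^{-1}\Psi^\top)'=-2c\,\Psi M_\tau^{-1}\Psi^\top,$$
which gives $\|\Psi_\tau\|\le C(1+\tau)^{-c/C}$ with $C$ independent of $c$. Since $(1+u/c)^{-c}$ decreases in $c$, dominated convergence yields
$$c(V-H^{-1})\to-2\int_0^\infty u\,e^{-uH}Ee^{-uH}du.$$
In an eigenbasis of $H$, this limit has entries $-2E_{ik}/(H_i+H_k)^2$. It is nonzero when $E\ne0$. ∎

### A.5 Proof of Proposition 3

By Bayes' rule, $H=\mathbb E_*[-\nabla^2\log p(\theta^*\mid x)]-\Sigma_\lambda^{-1}$. For `GAUSS`, therefore,
$$H-J=\mathbb E_*\big[-\nabla^2\log p(\theta^*\mid x)-\Sigma_x^{-1}\big].$$
Average over $\theta^*\sim\lambda$, condition on $x$, and apply (5) to $p(\cdot\mid x)$. This proves (4). Its right-hand side vanishes exactly when almost every posterior is Gaussian.

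Suppose that almost every posterior is Gaussian. Then $J=H$, the function $K$ is quadratic, and $\pi_n=\mathcal N(a_n,(nJ_n)^{-1})$. Propositions 1 and 2(i) give $\mathrm{TV}(q_n,\pi_n)\to0$ almost surely for $\eta=1$, and hence also in expectation.

Otherwise, the set $\mathcal B=\{\theta^*:J\ne H\}$ has positive prior mass. Call $\eta>0$ *exceptional* if $V_\eta(H,J)$ is finite and equal to $H^{-1}$ for almost every $\theta^*\in\mathcal B$. By Proposition 2(ii), $\eta=1$ is not exceptional.

The exceptional values form a countable set. If they did not, they would contain a sequence of distinct points together with its limit. Some $\theta^*\in\mathcal B$ would then satisfy $V_\eta=H^{-1}$ at all these points, contrary to Proposition 2(iii).

Let $\eta$ be zero or not exceptional, and take $a=\theta^*$. By Proposition 1(ii)–(iii) and (13), on a set of $\theta^*$ of positive prior mass we have $\liminf_n\mathrm{TV}(q_n^a,\pi_n^a)>0$ almost surely. Moreover,
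$$\mathrm{TV}(q_n,\pi_n)\ge\tfrac12\,q_n(U)\,\mathrm{TV}(q_n^a,\pi_n^a),\qquad q_n(U)\to w_{\theta^*}>0.$$
Fatou's lemma completes the proof. ∎

### A.6 Proof of Proposition 4

**Part (i).** The functions $K_n$ are uniformly strongly convex on $\mathbb R^d$ for large $n$, so $\pi_n(U)\to1$ and $w_{\theta^*}=1$. We have $J=H$ and $c\kappa=c>1/2$. The claim follows from Propositions 1(ii) and 2(i), together with (13).

**Part (ii).** We transfer the training error to the multi-observation posterior, and from there to the two runs of the sampler.

*Step 1: the training error.* Define
$$e_n(y,t)=\frac1n\sum_j\|\hat s-s\|^2(y,x_j,t),\qquad\bar e_n(t)=\int e_n(y,t)\,p_t(y\mid x_{1:n})\,dy.$$
If $y\sim p_t(\cdot\mid x_{1:n})$ and we average over the data, each pair $(y,x_j)$ has the training distribution. This marginalization identity also appears in the appendix of Touron et al. (2025). It gives $\mathbb E\bar e_n(t)\le\epsilon_n^2$, so
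$$\mathcal E_n:=n\,\bar e_n(t_n)+\sqrt n\int_0^T\sigma_t^{-3/2}\bar e_n(t)\,dt\quad\text{satisfies}\quad\mathbb E\mathcal E_n\le3n\epsilon_n^2\to0.$$
By passing to subsequences, we may assume that $\mathcal E_n\to0$ almost surely. The model is identifiable on a set of full prior mass, because a second zero of $K$ would be a second local minimum. By Doob's theorem we may also assume that $\pi_n(U)\to1$ almost surely. We now fix $\theta^*$ and the data.

By (13), $\pi_n(a_n)\ge C^{-1}n^{d/2}$. Since $\|\nabla^2K_n\|\le C$, it follows that $\pi_n(\theta)\ge C^{-1}n^{d/2}e^{-Cn\|\theta-a_n\|^2}$ everywhere. Convolving with the noise gives
$$p_t(y\mid x_{1:n})\ge C^{-1}\sigma_t^{-d/2}\exp\big(-C\|y-a_n\|^2/\sigma_t\big).\tag{19}$$

For bounded fixed weights, the learned and exact drifts differ by at most $C\sqrt{e_n}/\sigma$. By (6), their path laws on a time interval are asymptotically equal in total variation if
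$$\int\sigma_t^{-2}e_n(Y_t,t)\,dt\to0\quad\text{in probability},\tag{20}$$
where the integral is over that interval and $Y$ is the process with exact scores.

*Step 2: the first run.* Here $J=I$ and $w_{\theta^*}=1$. By (T), $Y_{t_n}\to\theta^*$ in probability. With probability at least $1-\varepsilon$, the whole path also stays in a fixed ball. In that ball, the drift on $[t_n,T]$ is at most $C/t_n$.

Apply (7) with $t'=T$ to the functional
$$f(Y)=e_n(Y_{t_n},t_n)+\int_{t_n}^T\sigma_t^{-2}e_n(Y_t,t)\,dt,$$
with $e_n$ set to zero outside the ball. The factor in (7) is $e^{C/t_n^2}=n^{o(1)}$. The marginal densities of $\tilde Y$ are bounded, and the right-hand side of (19) is at least $n^{-o(1)}$ on the ball for $t\ge t_n$. Hence $\mathbb Ef(\tilde Y)\le n^{-1/2+o(1)}\mathcal E_n$.

This proves (20) on $[t_n,T]$, and also $e_n(Y_{t_n},t_n)\to0$ in probability. The learned run therefore satisfies $\tilde y\to\theta^*$ and $e_n(\tilde y,t_n)\to0$ in probability. Let $\ell=\log p(x\mid\theta)$. The uniform law of large numbers and Cauchy–Schwarz give
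$$\hat H\to\mathbb E_*\big[\nabla\ell(\theta^*)\nabla\ell(\theta^*)^\top\big]=H\quad\text{in probability}.$$
The last equality holds for almost every $\theta^*$. To check it, integrate $\nabla_\theta^2p(x\mid\theta)$ against a smooth, compactly supported function of $\theta$, and over $x$. Assumption (A1) justifies Fubini's theorem and two integrations by parts, so $\int\nabla^2_\theta p(x\mid\theta)\,dx=0$ almost everywhere.

*Step 3: the second run.* By another subsequence argument, it suffices to treat weights $P_j=\Sigma_\lambda^{-1}+H+\Delta_n$ with a deterministic sequence $\Delta_n\to0$. Then $J=H$. By Propositions 1 and 2(i), the exact-score sampler approaches $\pi_n$ in total variation. It remains to prove (20) on $[0,T]$.

Let $\mathcal G$ be the event (15), which has probability at least $1-\varepsilon$. By Lemma 1, the drift along paths in $\mathcal G$ is at most $C\rho_t/\sigma_t$. For $k\ge0$, set
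$$I_k=\{t\in[0,T]:2^k\le n\sigma_t\le2^{k+1}\},\qquad t_k'=\min(T,2^{k+2}/n),$$
$$f_k(Y)=\int_{I_k}\sigma_t^{-2}e_n(Y_t,t)\,1\{\|Y_t-a_n\|\le R\rho_t\}\,dt.$$
For nonempty $I_k$, apply (7) on $[\min I_k,t_k']$. The factor in (7) is at most $e^{C\sqrt{1+k}}$.

For $t\in I_k$, the density of $\tilde Y_t$ is at most $C\sigma_t^{-d/2}$. If $t_k'<T$, this comes from Gaussian smoothing over a time at least $\sigma_t$. If $t_k'=T$, it comes from the bounded initial density. By (19), on the set $\|y-a_n\|\le R\rho_t$ this density is at most $e^{C\sqrt{1+k}}p_t(y\mid x_{1:n})$. On $I_k$ we also have $\sigma_t^{-2}\le2^{-k/2}\sqrt n\,\sigma_t^{-3/2}$. Therefore
$$\mathbb E\Big[1_{\mathcal G}\Big(\sum_kf_k(Y)\Big)^{1/2}\Big]\le\sum_k\mathbb E\big[1_{\mathcal G}\sqrt{f_k(Y)}\big]\le\sqrt{\mathcal E_n}\sum_{k\ge0}2^{-k/4}e^{C\sqrt{1+k}}\to0.$$
Since $\varepsilon$ is arbitrary, (20) holds. Thus $\mathrm{TV}(\hat q_n,\pi_n)\to0$ in probability, and also in expectation because it is bounded. ∎
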